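# Early Exit Is Nearly Optimal Conditional Computation for Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much any form of conditional computation can gain over early exit. We consider a fixed network with bounded depth and spectral norms and with effective width $m$, evaluated on Gaussian inputs. Its weights need not be random. A scheme pays for the parameter bits that it reads. It may store any number of parameters and route by any rule, provided that it makes $H\ll m$ binary routing decisions. We prove that every such classifier is matched, with $O(H)$ extra bits, by one that routes only on a running estimate of the network output. It is also matched, within a further factor $e$ in cost, by an ordinary early-exit rule with a bounded number of exits. For squared loss, a static model suffices. The main tool is a nonlinear analogue of Chang's lemma. As a consequence, a Brownian stopping problem converts static compression limits into limits on all adaptive schemes, and it gives the exact tradeoff for a perceptron. The restriction on $H$ is sharp up to a constant factor.

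## 1 Introduction

The cost of running a large neural network is driven by the number of parameters that each input touches. Conditional computation lowers this number by letting the input decide which parameters to use. An early-exit network does so in the simplest way: it refines a score and stops once the score is confident (Teerapittayanon et al., 2016). A mixture-of-experts (MoE) model is far more flexible, since it can choose among exponentially many paths, each specialized to a small region of the input space (Shazeer et al., 2017).

Koyuncu (2026) studies static and adaptive compute reduction through the alignment between a partial and a full computation. Under a Gaussian-type coupling of the two scores, that work shows that thresholding the partial score achieves a tradeoff governed by their correlation. This is a guarantee for one scheme. It leaves open whether alignment and confidence are the whole story, or whether a better router can beat every scheme of this kind.

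This work proves that they are the whole story for wide networks on Gaussian inputs, when cost is measured in parameter bits read. Our contributions are as follows.

- **Routing regions.** To each region of probability about $2^{-H}$ we attach a list of $2^{O(H)}$ functions. On a typical routing region, a wide network retains Gaussian noise whose variance is its squared distance from the list. Whatever an expert knows on its own region therefore extends to all inputs.
- **Static networks.** For squared loss, every conditional scheme is matched by a static one that reads $O(H)$ more bits per output.
- **Adaptive networks.** For classification, every conditional scheme is matched by confidence routing at essentially the same cost, and by early exit at $e$ times the cost. The result holds for each individual network.
- **Tradeoffs and sharpness.** We derive a compute–accuracy lower bound for all schemes, which is exact for a perceptron. We also exhibit networks of width $d$ whose cost falls from $\Omega(d^2)$ bits to one bit as $H$ grows from $cd$ to $Cd$.

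Section 2 introduces the model. Sections 3 and 4 treat static and adaptive networks, and Section 5 concludes. The appendices contain all proofs and a discussion of related work.

## 2 Conditional Schemes and Flat Networks

The input is $x\sim\gamma=\mathcal N(0,I_d)$. We write $\|\cdot\|$ for the norm of $L^2(\gamma)$, $|\cdot|$ for the Euclidean norm, and $Z$ for an independent standard normal variable with distribution function $\Phi$. We set $\operatorname{sgn}0=1$. The distance $d_{\rm BL}(\mu,\nu)$ is the supremum of $|\int f\,d\mu-\int f\,d\nu|$ over $1$-Lipschitz $f$ with $|f|\le1$.

### 2.1 Conditional Computation Model

A *memory* is a binary tree of depth at most $H$ whose nodes store bit strings, called blocks. A *scheme with $H$ routing bits* starts at the root. At each node, it reads the block and moves to a child. At a leaf, it reads the block and outputs a prediction. The moves and the prediction are arbitrary measurable, possibly randomized, functions of $x$ and of everything read so far. The path and the bits read determine where each block ends and whether the node is a leaf.

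The scheme plays the role of the architecture, and the memory holds the parameters fitted to a particular network. The *cost* is the expected number of bits read. Storage and arithmetic are free. A *static* scheme reads one block and does no routing. To trace out tradeoff curves, we let the schemes that we construct choose between two memories by an input-independent coin.

This model includes finite-precision pruning, distillation, early exit, cascades, and MoE models. For instance, $L$ layers that each activate $k$ of $E$ experts use $H\le Lk\lceil\log_2E\rceil$ routing bits.

### 2.2 Flat Networks

We use one property of wide networks: the gradient changes little over a distance of order $\sqrt H$.

**Definition 2.1.** Let $K,H\ge1$. A function $F:\mathbb R^d\to\mathbb R$ is *$(K,H,\delta)$-flat* if $\mathbb EF=0$, $F$ is $K$-Lipschitz, and some vector field $V$ satisfies
$$|V|\le K,\qquad \operatorname{Lip}(V)\le\delta/\sqrt H,\qquad \|\nabla F-V\|\le\delta .$$
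We call $V$ a *field* of $F$, and we write *flat* when the parameters are clear.

Consider a network with $a^{(0)}=x$, $z^{(\ell)}=W^{(\ell)}a^{(\ell-1)}+b^{(\ell)}$ and $a^{(\ell)}=\phi(z^{(\ell)})$. Let $F$ be the output $\langle y,a^{(L)}\rangle$ minus its mean. The backpropagated sensitivities are $s^{(L)}=y$ and $s^{(\ell-1)}=W^{(\ell)\top}(\phi'(z^{(\ell)})\odot s^{(\ell)})$. Define the *effective width*
$$m\triangleq\Bigl(\sum_{\ell=1}^L\sum_i\mathbb E\,(s_i^{(\ell)})^4\Bigr)^{-1}.$$
It is large when no small set of neurons dominates the output.

**Proposition 2.2.** *Suppose that $|y|$ and all spectral norms $\|W^{(\ell)}\|_{\rm op}$ are at most $\kappa$. There is $K=K(\kappa,L)$ such that the following hold for every $H$.*

*(a) If $|\phi'|,|\phi''|\le\kappa$, then $F$ is $(K,H,\delta)$-flat with $\delta=K(H/m)^{1/4}$.*

*(b) If $\phi$ is the ReLU, then for every $\vartheta\in(0,1]$ the same holds with*
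$$\delta=K\Bigl(\frac{H}{\vartheta^2m}\Bigr)^{1/4}+K\Bigl(\frac1m\sum_{\ell,i}\mathbb P(|z^{(\ell)}_i|\le\vartheta)\Bigr)^{1/4}.$$

*(c) Fix $L$ and a nonzero activation as in (a) or (b). Let all widths be $d$, all weights be independent $\mathcal N(0,1/d)$, and all biases be zero. If $H=o(d)$, then $F$ is $(K,H,o(1))$-flat with probability tending to one.*

Parts (a) and (b) are deterministic, so their hypotheses can be checked on a trained or pruned network.

## 3 Static Networks

A router divides the input space into regions, and one expects the network to be simpler on each of them. Our first theorem describes what a region can reveal. To allow randomized routers, we represent a region by a weight $a:\mathbb R^d\to[0,1]$.

**Theorem 3.1.** *For every $K\ge1$ and $\epsilon\in(0,1)$, there are $C,\delta>0$ with the following property. For all $d$ and $H$, one can attach to each measurable $a:\mathbb R^d\to[0,1]$ a list $\mathcal G(a)$ of at most $2^{CH}$ flat functions so that the following holds.*

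*Let $\Pi$ be any random variable with at most $2^H$ values, and let $a_\pi(x)=\mathbb P(\Pi=\pi\mid x)$. Let $F$ be $(K,H,\delta)$-flat, and put*
$$D_\pi\triangleq\min_{g\in\mathcal G(a_\pi)}\|F-g\|^2 .$$
*Then there are probability laws $\mu_\pi$ with*
$$\sum_\pi\mathbb P(\Pi=\pi)\,d_{\rm BL}\bigl(\operatorname{Law}(F(x)\mid\Pi=\pi),\ \mu_\pi*\mathcal N(0,D_\pi)\bigr)\le\epsilon. \tag{1}$$

The list depends on the region but not on $F$, and $D_\pi$ is measured under the *full* input distribution. Thus, if $F$ is nearly constant on a typical region, then that region and $O(H)$ further bits determine $F$ approximately on the whole space.

For linear $F$, this resembles Chang's lemma: a set of measure $2^{-H}$ is noticeably biased in only $O(H)$ directions. For nonlinear $F$, the relevant directions vary with the input. The proof reveals $x$ in small Gaussian increments and finds, at each step, $O(H)$ directions to which the region is sensitive. A covering argument shows that flat gradients have only $2^{O(H)}$ essentially different projections onto these moving subspaces. The input can be resampled along the rest of the gradient without the region noticing, which produces the Gaussian factor in (1).

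**Corollary 3.2.** *For every $K$ and $\epsilon$, there are $C,\delta>0$ such that each scheme with $H$ routing bits has a static counterpart with the following property. Let $F_1,\dots,F_p$ be $(K,H,\delta)$-flat. If some memory of the original scheme predicts $(F_1,\dots,F_p)$ with cost $B$ and mean squared error $D$ per output, then the static scheme achieves error at most $D+\epsilon$ per output with cost at most $B+CHp$.*

A dense layer with $d$ inputs and $d$ outputs has order $d^2$ parameters, so the overhead is negligible when $H=o(d)$. This agrees with an experiment of Boix-Adserà (2025), in which MoE students of pretrained layers lose their advantage over dense students when the inputs are made Gaussian.

## 4 Adaptive Networks

In classification, adaptivity does help, because inputs far from the decision boundary need less accuracy. We now show that this is its only benefit. We normalize $\|F\|=1$ and define the *error* as the probability of disagreeing with $\operatorname{sgn}F(x)$.

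### 4.1 Main Result

A *confidence-routed* scheme uses a finite tree of blocks. At each internal node, the blocks read so far describe a score function $f$. The scheme selects a child according to the interval that contains $f(x)$, and the leaves store labels.

An *early-exit* scheme uses one fixed sequence of blocks. After block $i$, it evaluates a score $f_i$, and it stops with the label $\operatorname{sgn}f_i(x)$ if $|f_i(x)|\ge\lambda_i$.

**Theorem 4.1.** *For every $K$ and $\epsilon$, there are $C,\delta>0$ such that the following holds for all $d$ and $H$. Given any scheme with $H$ routing bits, there are a confidence-routed scheme and an early-exit scheme with the following property.*

*Let $F$ be any $(K,H,\delta)$-flat function with $\|F\|=1$. Suppose that some memory of the given scheme has error $\epsilon_{\rm c}$ and cost $B$. Then:*

*(a) The confidence-routed scheme achieves error at most $\epsilon_{\rm c}+\epsilon$ with cost at most $B+CH$, using at most $C$ nodes.*

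*(b) The early-exit scheme achieves error at most $\epsilon_{\rm c}+\epsilon$ with cost at most $eB+CH$, using at most $C$ exits.*

*In both cases, the scores along each path are within $\epsilon$ in $L^2(\gamma)$ of the orthogonal projections of $F$ onto an increasing sequence of subspaces.*

For smooth activations, Proposition 2.2 makes the theorem applicable whenever $H\le cm$, where $c=c(\kappa,L,\epsilon)$. A scheme with $2^{cm}$ paths thus collapses to a tree whose size does not depend on the dimension, the width, or $H$. The last assertion says that the scores are estimates of the output and not disguised routers.

The proof places a checkpoint wherever the list of the next region approximates $F$ noticeably better. Deconvolving (1) at the checkpoints shows that the original scheme does no better than a controlled Gaussian random walk. The list elements then supply scores that realize this walk on the actual input.

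### 4.2 Compute–Accuracy Tradeoffs

Theorem 4.1 turns any static compression bound into an adaptive one. Let $F$ be a random unit-norm network, indexed by $d\to\infty$, that is $(K,H,o(1))$-flat with probability tending to one. Let $N$ be a cost scale with $H=o(N)$.

Let $R:[0,1]\to[0,\infty]$ be nonincreasing and finite on $(0,1]$, with $R(1)=0$. We call $R$ a *static rate bound* if the following holds whenever $0<D<1$ and $0\le r<R(D)$: any fixed list of $2^{rN}$ functions contains a $g$ with $\|F-g\|^2\le D$ only with probability $o(1)$.

For a standard Brownian motion $(S_t)$ and a price $\beta>0$, define
$$\mathcal J(\beta)\triangleq\inf_T\bigl\{\mathbb P(\operatorname{sgn}S_T\ne\operatorname{sgn}S_1)+\beta\,\mathbb E\,R(1-T)\bigr\}, \tag{2}$$
where $T$ ranges over stopping times in $[0,1]$.

**Corollary 4.2.** *Let $R$ be a static rate bound. For every sequence of schemes with $H$ routing bits, with probability tending to one, every memory satisfies*
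$$\mathrm{error}+\beta\,\mathrm{cost}/N\ \ge\ \mathcal J(\beta)-o(1).$$
*For the perceptron $F(x)=\langle w,x\rangle$, with $w$ uniform on the unit sphere, one can take $N=d$ and $R(D)=\frac12\log_2(1/D)$. In this case, early exit attains the bound.*

The time $t$ in (2) is the squared correlation between the partial and full scores. Thus the alignment parameter of Koyuncu (2026) governs the converse as well.

Finally, the restriction on $H$ cannot be relaxed. For $W\in SO(d)$ with rows $w_i$, consider the unit-norm network
$$F_W(x)\triangleq(d\,\mathbb E\sin^2Z)^{-1/2}\sum_{i=1}^d\sin\langle w_i,x\rangle ,$$
whose effective width is of order $d$.

**Proposition 4.3.** *There is $c>0$ such that, for large $d$, every scheme with $H\le cd$ needs cost at least $cd^2$ to reach error $0.01$ on some $F_W$. In contrast, for every $\epsilon>0$ and large $d$, one scheme with $H=O_\epsilon(d)$ reaches error $\epsilon$ on every $F_W$ with cost $1$.*

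## 5 Conclusions

**Scope of the assumptions.** Our cost counts parameter bits read, which models memory traffic. The lower bounds also constrain arithmetic when each operation consumes a bounded number of stored bits. The conversions in Corollary 3.2 and Theorem 4.1, however, are existential, and we do not bound the arithmetic needed to evaluate their scores. The results assume Gaussian inputs and measure error against the network's own decision. The constants are not explicit, and we do not know whether the factor $e$ is optimal.

**Summary and outlook.** For flat networks, routing offers only the chance to spend less on confident inputs, and early exit captures this gain up to a constant factor. A larger gain in parameter traffic requires non-Gaussian inputs or a failure of flatness. Flatness can fail through influential neurons, or through a number of routing decisions comparable to the width, as in activation sparsity. Finding efficient versions of the conversions is a natural next step.

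## A Proofs of Results on Flat Networks

### A.1 Auxiliary results on Gaussian space

If $f$ is $\Lambda$-Lipschitz under a standard Gaussian law $\mathbb P$, then $\operatorname{Var}f\le\Lambda^2$ and $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2\Lambda^2/2}$ (Ledoux, 2001).

**Lemma A.1.** *If $d\mathbb Q/d\mathbb P\le e^h$ and $f$ is $\Lambda$-Lipschitz, then*
$$|\mathbb E_{\mathbb Q}f-\mathbb E_{\mathbb P}f|\le\Lambda\sqrt{2h},\qquad \mathbb E_{\mathbb Q}|f-\mathbb E_{\mathbb P}f|\le\Lambda\sqrt{2(h+\ln2)}.$$
*In the second bound, $\mathbb E_{\mathbb P}f$ may be replaced by the conditional mean given some of the coordinates. In that case, $f$ need only be Lipschitz in the others.*

*Proof.* Jensen's inequality gives $t\,\mathbb E_{\mathbb Q}Y\le h+\ln\mathbb E_{\mathbb P}e^{tY}$. Take $Y$ to be the centered function, its negative, or its absolute value, and optimize over $t>0$. ∎

The *Gaussian model* of a finite family of centered functions replaces them by jointly Gaussian variables with the same covariance.

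**Lemma A.2.** *Fix $K$ and $C_0$. Consider at most $C_0$ flat functions $F_i$, and an event determined by at most $C_0$ comparisons $f(x)\ge t$. Suppose that each such $f$ is a linear combination of the $F_i$ with coefficients bounded by $C_0$, and that $\|f\|\ge1/C_0$. As $\delta\to0$, the probability of the event differs from its value in the Gaussian model by $o(1)$, uniformly. Rounding the coefficients and thresholds to a sufficiently large constant number of bits changes it by an arbitrarily small amount.*

*Proof.* We follow the Stein kernel method of Chatterjee (2009). For an independent copy $x'$ of $x$, put
$$\Gamma_{ij}(x)=\int_0^1\bigl\langle\nabla F_i(x),\ \mathbb E_{x'}\nabla F_j(tx+\sqrt{1-t^2}\,x')\bigr\rangle\,dt .$$
Gaussian integration by parts gives $\mathbb E[F_j\,\psi(\mathbf F)]=\sum_i\mathbb E[\Gamma_{ij}\,\partial_i\psi(\mathbf F)]$, where $\mathbf F=(F_i)$. In particular, $\mathbb E\Gamma$ is the covariance matrix $\Sigma$.

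Replacing the gradients by their fields changes $\Gamma_{ij}$ by at most $2K\delta$ in $L^1$ and makes it $2K\delta$-Lipschitz. Hence $\mathbb E|\Gamma_{ij}-\Sigma_{ij}|\le6K\delta$. The function $\chi(t)=\mathbb Ee^{\mathrm it\langle\theta,\mathbf F\rangle}$ therefore satisfies
$$|\chi'(t)+t\,\theta^\top\Sigma\theta\,\chi(t)|\le6K\delta t|\theta|_1^2,\qquad\text{so}\qquad|\chi(1)-e^{-\theta^\top\Sigma\theta/2}|\le3K\delta|\theta|_1^2 .$$

Along any sequence with $\delta\to0$, we can pass to a subsequence on which the covariances, coefficients and thresholds converge, the last in $[-\infty,\infty]$. Then $\mathbf F$ converges in law to a Gaussian vector, and each limiting $f$ has no atoms. Both claims follow. ∎

### A.2 Proof of Proposition 2.2

Constants depend only on $\kappa$ and $L$, and in part (c) also on $\phi$.

**Parts (a) and (b).** In case (a), put $\psi=\phi'$ and $\vartheta=1$. In case (b), let $\psi$ be the continuous ramp that agrees with $\phi'$ outside $[-\vartheta,\vartheta]$. Let $\mathrm{cl}$ clip each coordinate to $[-\theta,\theta]$. Define $t^{(L)}=\mathrm{cl}(y)$ and
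$$t^{(\ell-1)}=\mathrm{cl}\bigl(W^{(\ell)\top}(\psi(z^{(\ell)})\odot t^{(\ell)})\bigr)\quad(\ell\ge2),\qquad V=W^{(1)\top}(\psi(z^{(1)})\odot t^{(1)}).$$
Clipping is a contraction that fixes zero, so $|V|\le C$. Each $z^{(\ell)}$ is $C$-Lipschitz, and $t^{(\ell)}$ has entries bounded by $\theta$. Therefore $\operatorname{Lip}(t^{(\ell-1)})\le C(\operatorname{Lip}(t^{(\ell)})+\theta/\vartheta)$, which gives $\operatorname{Lip}(V)\le C\theta/\vartheta$.

Comparing this recursion with the one for $s^{(0)}=\nabla F$ gives
$$|\nabla F-V|\le C\sum_{\ell=1}^L\Bigl(|s^{(\ell)}-\mathrm{cl}(s^{(\ell)})|+|(\phi'-\psi)(z^{(\ell)})\odot s^{(\ell)}|\Bigr).$$
The first term has second moment at most $1/(\theta^2m)$. The second vanishes in case (a). In case (b), Cauchy–Schwarz bounds its second moment by $(m^{-1}\sum_i\mathbb P(|z^{(\ell)}_i|\le\vartheta))^{1/2}$. Choosing $\theta^2=\vartheta/\sqrt{Hm}$ proves both parts.

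**Part (c).** With probability tending to one, $|y|$ and all spectral norms are at most $3$. Call this event $\Omega$. Given $a^{(\ell-1)}$, the coordinates of $a^{(\ell)}$ are independent copies of $\phi(|a^{(\ell-1)}|Z/\sqrt d)$. By Chebyshev's inequality and induction, all the ratios $|a^{(\ell)}|^2/d$ lie in a fixed compact subset of $(0,\infty)$, except with probability $O(1/d)$. Hence $\hat a=a^{(\ell)}/|a^{(\ell)}|$ satisfies $\mathbb E|\hat a|_4^4=O(1/d)$.

For $\ell<L$, write $W=W^{(\ell+1)}$ and $u=\phi'(z^{(\ell+1)})\odot s^{(\ell+1)}$. Then
$$s^{(\ell)}=\langle W\hat a,u\rangle\,\hat a+(I-\hat a\hat a^\top)W^\top u .$$
Given $a^{(\ell)}$, $z^{(\ell+1)}$ and the later weights, the vector $u$ is fixed, and the second term is Gaussian with coordinate variances at most $|u|^2/d$. On $\Omega$, both $|u|$ and $|W\hat a|$ are bounded. Together with $\mathbb E|y|_4^4=3/d$, this gives $\mathbb E[\mathbf 1_\Omega/m]=O(1/d)$.

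Also, $\sum_{\ell,i}\mathbb P(|z_i^{(\ell)}|\le\vartheta)$ has mean $O(\vartheta d+1)$ over the weights. Apply Markov's inequality and part (a) or (b), letting $\vartheta\to0$ slowly. ∎

## B Proofs of Results on Static Networks

### B.1 Proof of Theorem 3.1

It suffices to prove (1) with $O(\epsilon)$ on the right. We use a large integer $n$ and small numbers $\xi,\eta,\delta$, chosen in this order as functions of $K$ and $\epsilon$. Put
$$h=H\ln2+\ln(1/\epsilon),\qquad r=\lceil H/\eta\rceil,\qquad\lambda=\delta/\sqrt H .$$
Below, $o(1)$ tends to zero with $\delta$, uniformly in $d$, $H$, $a$ and $F$. In particular, $\lambda\sqrt h$ and $\lambda\sqrt r$ are $o(1)$.

If $\mathbb Ea<e^{-h}$, set $\mathcal G(a)=\{0\}$. Such values of $\Pi$ have total probability at most $\epsilon$. From now on, fix $a$ with $\mathbb Ea\ge e^{-h}$.

**Step-1: The sensitive directions.** Under $\mathbb P$, let $X=(X_1,\dots,X_n)$ consist of independent standard Gaussian vectors, and put $x=n^{-1/2}\sum_jX_j$. Define
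$$\bar a=\mathbb E_{\mathbb P}[a(x)\mid X_{<n}],\qquad\omega=\bar a/\mathbb Ea\le e^h,\qquad d\mathbb Q=\omega\,d\mathbb P .$$
The density $\omega$ is smooth and positive. For every $j<n$,
$$\nabla_{X_j}\ln\omega=u\triangleq\mathbb E_{\mathbb P}[X_n\,a(x)\mid X_{<n}]/\bar a .$$
This is the mean of a law whose density with respect to $\gamma$ is at most $1/\bar a$. Lemma A.1, applied to linear functions, gives $|u|^2\le2\ln(1/\bar a)$. Since $\mathbb E_{\mathbb Q}\ln\omega\ge0$, we obtain $\mathbb E_{\mathbb Q}|u|^2\le2h$.

Let $P_j=P_j(X_{<j})$ project onto the top $\min(r,d)$ eigenvectors of $\mathbb E_{\mathbb Q}[uu^\top\mid X_{<j}]$, chosen measurably. Each remaining eigenvalue is at most the trace divided by $r$. Hence every $e=e(X_{<j})$ with $|e|\le1$ and $P_je=0$ satisfies
$$\mathbb E_{\mathbb Q}\langle u,e\rangle^2\le2h/r. \tag{3}$$

**Step-2: A covering bound.** Let $\mathcal V$ be the set of vector fields with $|V|\le K$ and $\operatorname{Lip}(V)\le\lambda$. For any field, put $V_j=\mathbb E_{\mathbb P}[V(x)\mid X_{<j}]$, and define a seminorm by
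$$q(V)^2\triangleq\frac1n\sum_{j<n}\mathbb E_{\mathbb Q}|P_jV_j|^2 .$$
Let $M=\lceil64K^2r/\xi^2\rceil$ and $N_0=(1+16K/\xi)^M$. We claim that any subset of $\mathcal V$ with pairwise $q$-distances greater than $\xi$ has fewer than $2N_0$ elements.

Otherwise, draw $V$ uniformly from a finite such set of size at least $2N_0$. Let $E\subset L^2(\gamma;\mathbb R^d)$ be spanned by the top $M$ eigenvectors of $\mathbb E[V\otimes V]$. On $E^\perp$, this operator has norm at most $K^2/M$. Partition the ball of radius $K$ in $E$ into at most $N_0$ parts of diameter at most $\xi/4$.

Let $V'$ be a conditionally independent copy of $V$, given the part that contains its projection, and put $\Delta=V-V'$. We have $V=V'$ with probability at most $1/2$, so
$$\mathbb E\,q(\Delta)^2\ge\xi^2/2. \tag{4}$$

Fix $j<n$. The kernel $k_X(\Delta,\Delta')=\langle\Delta_j(X),\Delta'_j(X)\rangle$ defines a positive semidefinite operator on $L^2(\operatorname{Law}\Delta)$. Its nonzero eigenvalues are those of $\mathbb E_\Delta[\Delta_j\Delta_j^\top]$. The sum of its $r$ largest eigenvalues is therefore
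$$\Lambda(X)=\sup_{\operatorname{rank}P\le r}\mathbb E_\Delta|P\Delta_j(X)|^2 ,$$
where $P$ ranges over orthogonal projections. Both $\Lambda$ and the entries of $k_X$ are $8K\lambda$-Lipschitz in $X$.

Conditional expectation is a contraction, so $\bar k=\mathbb E_{\mathbb P}k_X$ is dominated, as an operator, by the kernel $\langle\Delta,\Delta'\rangle_{L^2(\gamma)}$. The $E$ component of this kernel has trace at most $\xi^2/16$. Its $E^\perp$ component has norm at most $4K^2/M$. The $r$ largest eigenvalues of $\bar k$ thus sum to at most $\xi^2/16+4K^2r/M\le\xi^2/8$.

The Gaussian variance bound gives $\mathbb E_{\mathbb P}\|k_X-\bar k\|_{\rm HS}^2\le(8K\lambda)^2$. Since $\Lambda\le\xi^2/8+\sqrt r\,\|k_X-\bar k\|_{\rm HS}$, Lemma A.1 yields
$$\mathbb E_{\mathbb Q}\Lambda\le\xi^2/8+8K\lambda(\sqrt r+\sqrt{2h})=\xi^2/8+o(1).$$
Averaging over $j$ contradicts (4) for small $\delta$. This proves the claim.

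**Step-3: The list.** By Step-2, fewer than $2N_0\le2^{CH}$ closed $q$-balls of radius $\xi$ cover $\mathcal V$. For each ball, the flat functions that have a field in the ball form a convex set. From each nonempty such set, choose an element $g$ whose squared norm is within $\xi^2$ of the infimum. These elements form $\mathcal G(a)$.

Now let $F$ be flat with field $V$. Take the element $g$ of a ball that contains $V$, and let $G$ be a field of $g$ in that ball. Then $q(V-G)\le2\xi$. By convexity, $\|g+\xi(F-g)\|^2\ge\|g\|^2-\xi^2$. Since $\|F-g\|\le2K$, this gives $2\langle g,F-g\rangle\ge-5K^2\xi$, that is,
$$\|F\|^2-\|g\|^2\ge\|F-g\|^2-5K^2\xi. \tag{5}$$

**Step-4: The energy outside the sensitive directions.** For $j<n$, let $e_j$ be the unit vector along $(I-P_j)V_j$, or zero if this vector vanishes. Put
$$c_j=\langle V(x),e_j\rangle,\qquad v=\frac1n\sum_{j<n}c_j^2 .$$
Given $X_{<j}$, the variable $c_j$ is $\lambda$-Lipschitz and has $\mathbb P$-mean $|(I-P_j)V_j|$. By Lemma A.1, it is within $o(1)$ of this mean in $L^1(\mathbb Q)$. Moreover,
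$$|(I-P_j)V_j|^2\ge|V_j|^2-|G_j|^2-2K|P_j(V_j-G_j)|. \tag{6}$$

For a Brownian motion $(Y_t)$ in $\mathbb R^d$, Itô's isometry gives $\|F\|^2=\int_0^1b(t)\,dt$, where $b(t)=\mathbb E|\mathbb E[\nabla F(Y_1)\mid Y_t]|^2$. The function $b$ is nondecreasing and at most $K^2$. Comparing with a Riemann sum, we get
$$\Bigl|\frac1n\sum_{j<n}\mathbb E_{\mathbb P}|V_j|^2-\|F\|^2\Bigr|\le2K^2/n+2K\delta .$$
The average $\frac1n\sum_{j<n}|V_j|^2$ is $2K\lambda$-Lipschitz, so it is within $o(1)$ of its $\mathbb P$-mean in $L^1(\mathbb Q)$. The same statements hold for $G$ and $g$. Combining them with (5), (6) and $q(V-G)\le2\xi$, we obtain
$$\mathbb E_{\mathbb Q}\bigl(\|F-g\|^2-v\bigr)_+\le4K^2/n+9K^2\xi+o(1). \tag{7}$$

**Step-5: Resampling.** Extend $\mathbb P$ and $\mathbb Q$ by independent standard normals $\zeta_1,\dots,\zeta_{n-1}$. Put $\alpha_j=\langle e_j,X_j\rangle$. For $\theta\in[0,\pi/2]$, let $T_j^\theta$ replace $(\alpha_j,\zeta_j)$ by
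$$(\alpha_j\cos\theta+\zeta_j\sin\theta,\ -\alpha_j\sin\theta+\zeta_j\cos\theta)$$
and leave all other coordinates unchanged. When $e_j=0$, let it be the identity.

Since $e_j$ depends only on $X_{<j}$, this flow preserves $\mathbb P$. Differentiating $\omega$ along the flow and using (3), we get
$$\mathbb E_{\mathbb P}|\omega\circ T_j^{-\theta}-\omega|\le\theta\,\mathbb E_{\mathbb Q}\bigl[|\langle u,e_j\rangle|\,|\zeta_j|\bigr]\le3\sqrt{h/r}.$$
Apply $T_{n-1}^\theta,\dots,T_1^\theta$ in this order. By the triangle inequality, the composition changes $\mathbb Q$ by at most $\eta_1\triangleq3n\sqrt{h/r}$ in the $L^1$ distance of densities. The order ensures that each $e_j$ is evaluated at the original $X_{<j}$. The resulting input is therefore
$$x^\theta=x+n^{-1/2}\sum_{j<n}\bigl((\cos\theta-1)\alpha_j+\zeta_j\sin\theta\bigr)e_j .$$

Both $|x^\theta-x|$ and $|dx^\theta/d\theta|$ are at most $\Xi=n^{-1/2}\sum_j(|\alpha_j|+|\zeta_j|)$. At $\theta=\pi/2$, each nonzero $-\alpha_j$ becomes a $\zeta$ coordinate, and the joint law of these coordinates is within $\eta_1$ of standard normal. Hence $\mathbb Q(\Xi>R_0)\le\epsilon+\eta_1$ for some $R_0=R_0(n,\epsilon)\ge1$.

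Each $x^\theta$ has a density, so almost surely $F$ is differentiable at $x^\theta$ for almost every $\theta$. Integrating along the path gives
$$F(x^{\pi/2})=\Bigl(F(x)-n^{-1/2}\sum_{j<n}c_j\alpha_j\Bigr)+n^{-1/2}\sum_{j<n}c_j\zeta_j+\mathrm{Err}, \tag{8}$$
where $|\mathrm{Err}|\le\Xi\int_0^{\pi/2}|\nabla F-V|(x^\theta)\,d\theta+2\lambda\Xi^2$. Consequently,
$$\mathbb E_{\mathbb Q}\bigl[|\mathrm{Err}|\,\mathbf 1_{\Xi\le R_0}\bigr]\le2R_0\bigl(\mathbb E_{\mathbb Q}|\nabla F-V|(x)+2K\eta_1\bigr)+o(1). \tag{9}$$

Given $X$, the first term in (8) is constant and the second is $\mathcal N(0,v)$. Let $D\le\|F-g\|^2$. Raising the conditional variance from $v$ to $\max(v,D)$ produces a law of the form $\mu*\mathcal N(0,D)$. It changes the law by at most $(\mathbb E_{\mathbb Q}(D-v)_+)^{1/2}$ in $d_{\rm BL}$, and this is controlled by (7).

**Step-6: Averaging over regions.** Generate $\Pi$ from $x$, and then replace $X_n$ by a fresh copy. Given $\Pi=\pi$, the new vector $X$ has the law $\mathbb Q$ associated with $a_\pi$. The replacement changes $F(x)$ by at most $K\sqrt{2/n}$ in unconditional $L^2$. Also, these laws average to $\mathbb P$, so the expectation on the right of (9) averages to at most $\delta$.

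Take $D=D_\pi$ in Step-5. The left side of (1) is then at most
$$O\Bigl(\epsilon+K\sqrt{1/n+\xi}+KR_0\eta_1\Bigr)+o(1).$$
Since $h/r\le\eta(1+\ln(1/\epsilon))$, choosing $n,\xi,\eta,\delta$ in turn makes this $O(\epsilon)$. ∎

Replacing $H$ by $H+O(1)$ in Definition 2.1 changes $\delta$ by only a constant factor. We may therefore append a bounded number of bits to $\Pi$ when we apply the theorem.

### B.2 Proof of Corollary 3.2

Each $F_i$ is sub-Gaussian with parameter $K$. Clipping the predictions $\hat y_i$ to $[-T,T]$ and rounding them to a bounded grid thus increases the error by at most $\epsilon$, for a suitable $T=T(K,\epsilon)$.

For each $i$, apply Theorem 3.1, with a sufficiently small accuracy parameter, to $F_i$ and $\Pi_i=(\text{leaf},\hat y_i)$. A centered Gaussian gives the most mass to an interval of given length when the interval is centered. So, for any $y$, any $D'\le4K^2$, and $Y\sim\mu*\mathcal N(0,D')$,
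$$\mathbb E\min\{(Y-y)^2,T^2\}\ge\mathbb E\min\{D'Z^2,T^2\}\ge D'-\epsilon$$
when $T$ is large. The truncated loss is bounded and Lipschitz, so (1) gives
$$\mathbb ED_{\Pi_i}\le\mathbb E(F_i-\hat y_i)^2+2\epsilon .$$

For each leaf, form a static memory that contains the path to the leaf and all blocks on it. These data determine the weight of every pair $(\text{leaf},\hat y_i)$, and hence its list. Append, for each $i$, the value of $\hat y_i$ and the list index that give the best approximation to $F_i$. The overhead is $O(Hp)$ bits.

Choose the leaf from its original distribution, independently of the input. This gives the claimed cost and error $D+O(\epsilon)$. Finally, each point of a convex polygon is dominated coordinatewise by a mixture of two vertices, so two memories suffice. ∎

## C Proofs of Results on Adaptive Networks

### C.1 Proof of Theorem 4.1

It suffices to prove the bounds with $O(\epsilon)$ in place of $\epsilon$. For each price $\beta>0$, we construct memories whose errors and costs satisfy
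$$\epsilon'+\beta B'\le J+O(\epsilon)+\beta CH,\qquad\epsilon''+\tfrac\beta eB''\le J+O(\epsilon)+\beta CH, \tag{10}$$
for parts (a) and (b), respectively, where $J=\epsilon_{\rm c}+\beta B$. The constants will not depend on $\beta$. By the separating hyperplane theorem, (10) for all $\beta$ yields a finite mixture that meets both constraints, after a slight increase of the constants. As in Appendix B.2, two memories suffice.

We may assume $\beta(B+H)\le1$, since otherwise a constant guess satisfies (10).

**Step-1: Checkpoints.** Treat the output as one more routing bit that leads to an empty block. Each leaf $v$ then has a label $y_v$ and a total path cost $c_v$. Define
$$\Psi(v,s)=\min\{1,(1-y_vs/\epsilon)_+\}+\beta c_v .$$
This is an upper bound on the priced loss. Lemma A.2 gives $\mathbb P(|F|\le\epsilon)=O(\epsilon)$, so $\mathbb E\Psi(\text{leaf},F(x))\le J+O(\epsilon)$.

Call a function of $s$ *regular* if it is $\epsilon^{-1}$-Lipschitz and has oscillation at most $1$. Each $\Psi(v,\cdot)$ is regular. Minima and Gaussian averages preserve regularity.

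For a node $w$ other than the root, let $a_w(x)$ be the probability of visiting $w$, and put $D(w)=\min_{g\in\mathcal G(a_w)}\|F-g\|^2$. The lists come from Theorem 3.1, with an accuracy $\epsilon_1$ to be chosen. The weight $a_w$ is determined by the path to $w$ and the blocks *strictly above* $w$.

Let $k=\lceil\epsilon^{-4}\rceil$ and $\sigma_j^2=1-j/k$. Let $\Pi_0$ be the root and $\Pi_k$ the leaf reached. For $0<j<k$, let $\Pi_j$ be the first node on the path that is a leaf or has a child $w$ with $D(w)\le\sigma_j^2$. These nodes occur in order along the path. Let $\mathcal C_j$ be the set of such checkpoints over all paths. For $v\in\mathcal C_j$, we have $\mathbb P(\Pi_j=v\mid x)=a_v(x)$.

If $0<j<k$ and $\Pi_j$ is not the root, then $D(\Pi_j)>\sigma_j^2$, because its parent was not selected. If $\Pi_j$ is the root, then it is deterministic, and $F(x)$ is close in law to $\mathcal N(0,1)$ by Lemma A.2. Hence there are laws $\mu_{j,v}$ with
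$$\mathbb E\,d_{\rm BL}\bigl(\operatorname{Law}(F\mid\Pi_j),\ \mu_{j,\Pi_j}*\mathcal N(0,\sigma_j^2)\bigr)\le\epsilon_1,\qquad0\le j\le k. \tag{11}$$
Here we take $\mu_{0,\rm root}$ to be the point mass at zero and $\mu_{k,v}=\operatorname{Law}(F\mid\Pi_k=v)$.

**Step-2: Comparison with a controlled random walk.** For $v\in\mathcal C_j$, write $w\succeq v$ when $w\in\mathcal C_{j+1}$ equals $v$ or lies below it. Put $I_k=\Psi$ and
$$M_j(v,s)=\min_{w\succeq v}I_{j+1}(w,s),\qquad I_j(v,s)=\mathbb E\,M_j(v,s+Z/\sqrt k).$$
These functions are regular. We claim that
$$I_0(\text{root},0)\le J+O(\epsilon). \tag{12}$$

We need a stability property of deconvolution. Suppose that $\sigma\le1$, and that $\mu*\mathcal N(0,\sigma^2)$ and $\mu'*\mathcal N(0,\sigma^2)$ are both sufficiently close to a law $\nu$ whose second moment is below a fixed bound. Then $\mu$ and $\mu'$ are close, uniformly in these data. Indeed, in a sequence of counterexamples we may assume that $\nu$ and $\sigma$ converge. The characteristic functions of $\mu$ and $\mu'$ then have the same continuous limit, and Lévy's continuity theorem gives a contradiction.

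Apply this to
$$\mu_{j,v}*\mathcal N(0,1/k)\qquad\text{and}\qquad\sum_{w\succeq v}\mathbb P(\Pi_{j+1}=w\mid\Pi_j=v)\,\mu_{j+1,w}.$$
By (11), their convolutions with $\mathcal N(0,\sigma_{j+1}^2)$ are both within $\epsilon_1$ of $\operatorname{Law}(F\mid\Pi_j=v)$, on average over $v$. The second moments of these conditional laws average to one. By Markov's inequality, we can choose $\epsilon_1$ so that the two displayed laws are within $\epsilon^2/k$ on average.

Testing them against $M_j(v,\cdot)$, and using $M_j(v,\cdot)\le I_{j+1}(w,\cdot)$, gives
$$\mathbb E\int I_j(\Pi_j,\cdot)\,d\mu_{j,\Pi_j}\le\mathbb E\int I_{j+1}(\Pi_{j+1},\cdot)\,d\mu_{j+1,\Pi_{j+1}}+\epsilon/k .$$
Summing over $j$ proves (12).

**Step-3: Realizing the walk with scores.** A *state* consists of an index $j<k$, a non-leaf $v\in\mathcal C_j$, and a subspace $E\subset L^2(\gamma)$. Its score $f$ is the projection of $F$ onto $E$, and its residual is $\tau=\|F-f\|$. We maintain
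$$\tau^2\le\rho_j^2\triangleq\sigma_j^2+1/k,$$
starting from $(0,\text{root},\{0\})$.

An *action* selects some $w\succeq v$ and reads the path from $v$ to $w$ together with its blocks. If $w$ is a leaf, the output is $y_w$. Otherwise, the list of some child of $w$ contains a function $g$ with $\|F-g\|\le\sigma_{j+1}$. The lists of both children are determined by what has been read, so naming $g$ costs $O(H)$ bits. We add $g$ to $E$ if $\tau>\rho_{j+1}$, and otherwise leave $E$ unchanged. Let $\tau_w\le\rho_{j+1}$ be the new residual.

When $g$ is added, its distance from $E$ is at least $\tau-\sigma_{j+1}\ge1/(2k)$. By Gram–Schmidt, every score is therefore a combination of at most $k$ flat functions with bounded coefficients. Each addition lowers $\tau^2$ by at least $1/k$, so a nonzero score has $\|f\|^2\ge1/k$.

We first choose the actions in the Gaussian model. There, the next increment of the score is $\mathcal N(0,\tau^2-\tau_w^2)$ and $F-f$ is $\mathcal N(0,\tau^2)$, each independent of the past. At score value $s$, the optimal expected value of $\Psi$ is $U(\text{state},s)=\min_wQ_w(s)$, where
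$$Q_w(s)=\begin{cases}\mathbb E\,\Psi(w,s+\tau Z),&w\text{ is a leaf},\\[2pt] \mathbb E\,U\bigl(\text{new state},\,s+\sqrt{\tau^2-\tau_w^2}\,Z\bigr),&\text{otherwise}.\end{cases}$$
We prove by backward induction on $j$ that
$$\mathbb E\,U\bigl(\text{state},\,s+\sqrt{\rho_j^2-\tau^2}\,Z\bigr)\le M_j(v,s)+\sqrt2\,\epsilon. \tag{13}$$
Fix $w\succeq v$ and bound $U$ by $Q_w$. There are two cases.

- If $w$ is a leaf, the bound is $\mathbb E\Psi(w,s+\rho_jZ)$, while $I_{j+1}(w,s)=\mathbb E\Psi(w,s+\sigma_{j+1}Z)$. Since $\rho_j^2-\sigma_{j+1}^2=2/k$, these differ by at most $\epsilon^{-1}\sqrt{2/k}\le\sqrt2\,\epsilon$. This includes the base case $j=k-1$.
- Otherwise, the total added variance is $\rho_j^2-\tau_w^2=1/k+(\rho_{j+1}^2-\tau_w^2)$. The induction hypothesis gives the bound $\mathbb EM_{j+1}(w,s+Z/\sqrt k)+\sqrt2\,\epsilon=I_{j+1}(w,s)+\sqrt2\,\epsilon$.

Minimizing over $w$ proves (13). By regularity and (12), $U(\text{start},0)\le J+O(\epsilon)$.

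**Step-4: A bounded tree.** Take a grid of mesh $\epsilon^2/k$ in $[-T,T]$, where $T=\sqrt{k/\epsilon}$. At each state, use an action that is optimal at the grid point nearest to the score. By regularity, this loses at most $2\epsilon/k$ when $|s|\le T$, and at most $2$ otherwise. The score has second moment at most one, so the latter event has probability at most $\epsilon/k$ per step. The total loss is $O(\epsilon)$, and the resulting confidence-routed tree has a bounded number of nodes.

The priced costs in this tree are also bounded. Let $\underline c(v)$ be the minimum of $\beta c_{v'}$ over the leaves $v'$ at or below $v$. We have $Q_w\ge\underline c(w)$ and $U\le\underline c(v)+1$, so every chosen action satisfies $\underline c(w)\le\underline c(v)+1$. Since $\underline c(\text{root})\le\beta B\le1$, every leaf used has $\beta c_v\le k+1$.

Lemma A.2 now transfers the error and the priced cost from the Gaussian model to the actual input, with rounded coefficients and an additional loss of $\epsilon$. A zero score requires no comparison. A path that ends at $v$ reads $c_v$ bits of original blocks. It also reads at most $CH$ bits of addresses, list indices and coefficients. This proves the first inequality in (10).

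**Step-5: From a tree to a sequence.** We return to the Gaussian model of this bounded tree. For a node $u$, let $b_u\ge1$ be the total number of bits read through $u$. For an internal node, let $t_u=\|f_u\|^2$. The tree can be run on a Brownian motion, with $S_{t_u}$ in place of $f_u$ and $S_1$ in place of $F$.

Choose a constant $\theta>0$ so small that using $S_{(t_u-\theta)_+}$ in place of $S_{t_u}$ changes the priced objective by at most $\epsilon$. This is possible because the tree and its priced costs are bounded, and each $t_u$ is zero or at least $1/k$.

We use the randomized geometric budgets of online bidding (Chrobak et al., 2008). Let $L_i=e^{i+\upsilon}$ for $i\in\mathbb Z$, with $\upsilon$ uniform on $[0,1]$. Start with the zero score and process the indices in increasing order. At index $i$, take an internal node, if there is one, that maximizes $t_u$ subject to $b_u\le L_i$. If $t_u$ exceeds the squared norm of the current score by more than $\theta$, append a block that describes $f_u$. Then replace the current score by the projection of $F$ onto the span of all appended functions.

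This block has at most $b_u+O(1)\le L_i+O(1)$ bits, and the number of blocks is bounded. Each appended function is at distance at least $\theta/2$ from the previous span, so the coefficients remain bounded.

The new scores are distributed as a Brownian motion sampled at deterministic times. After index $i$, the current time is at least $t_u-\theta$ for every internal node with $b_u\le L_i$. By filling in independent Brownian bridges, we can thus run the perturbed tree until it first enters a node with $b_u>L_i$.

This defines a randomized stopping and labeling rule for the sequence. If the tree ends at a leaf of cost $b$, the rule stops by the first index $i^*$ with $L_{i^*}\ge b$. The variable $\ln(L_{i^*}/b)$ is uniform on $[0,1]$, so
$$\mathbb E_\upsilon\sum_{i\le i^*}L_i=\frac e{e-1}\,\mathbb E_\upsilon L_{i^*}=eb .$$
Some fixed value of $\upsilon$ therefore satisfies the second inequality in (10) in the Gaussian model.

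**Step-6: Thresholds are optimal.** Let $\tau_i$ be the residual after block $i$ of this sequence. At score value $s$, the best label is $\operatorname{sgn}s$, with error $\Phi(-|s|/\tau_i)$. Put $s'=s+\sqrt{\tau_i^2-\tau_{i+1}^2}\,Z$. For $s\ge0$, reading one more block lowers the expected error by
$$\Delta_i(s)=\mathbb E\bigl(2\Phi(-s'/\tau_{i+1})-1\bigr)_+ ,$$
interpreted as a limit if $\tau_{i+1}=0$. This improvement is even in $s$ and nonincreasing in $|s|$.

The gain of optimal continuation over immediate stopping is zero after the last block, and it satisfies
$$\Gamma_i(s)=\bigl(\Delta_i(s)-p_{i+1}+\mathbb E\,\Gamma_{i+1}(s')\bigr)_+ ,$$
where $p_{i+1}$ is the price of the next block. Gaussian convolution preserves the class of even functions that are nonincreasing in $|s|$. By induction, each $\Gamma_i$ is in this class. An optimal rule therefore stops exactly when $|s|\ge\lambda_i$, for some $\lambda_i\in[0,\infty]$.

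This rule is at least as good as the rule of Step-5. Lemma A.2 transfers it to the actual input and completes the proof. ∎

### C.2 Proof of Corollary 4.2

**Lower bound.** Fix small $\epsilon,\theta>0$. Apply Steps 1–4 of Appendix C.1 with price $\beta/N$. The overhead $CH/N$ vanishes, so it suffices to bound the resulting tree in the Gaussian model.

The rounded scores that the new scheme can describe with at most $b$ bits form a list of size at most $2^{b+1}$, which does not depend on $F$. Apply the static rate bound at the finitely many multiples of $\theta$ in $(0,1)$, and make the rounding sufficiently fine. With probability tending to one, every internal node of every such tree then satisfies
$$b_u/N\ge R\bigl(\min\{1,1-t_u+2\theta\}\bigr)-\theta .$$

Run the tree on a Brownian motion, and let $T$ be the time $t_u$ of the last internal node visited. This is a stopping time, and the label is known at time $T$. Put $S'_t=S_{2\theta+t}-S_{2\theta}$ and $T'=(T-2\theta)_+$. Conditionally on the path up to time $2\theta$, the variable $T'$ is a stopping time for the Brownian motion $S'$.

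The normalized cost is at least $\mathbb ER(1-T')-\theta$. No label known at time $T'$ predicts $\operatorname{sgn}S'_1$ better than $\operatorname{sgn}S'_{T'}$. Finally, $\mathbb P(\operatorname{sgn}S_1'\ne\operatorname{sgn}S_1)\to0$ as $\theta\to0$. Letting $\epsilon,\theta\to0$ proves the bound.

**The perceptron.** A linear function is flat with $\delta=0$. If $\|F-g\|^2\le D$, then $w$ is within $\sqrt D$ of the coefficient vector of the linear projection of $g$. This confines $w$ to a spherical cap of measure at most $D^{d/2}2^{o(d)}$. A union bound shows that $R(D)=\frac12\log_2(1/D)$ is a static rate bound.

For attainment, we use successive refinement (Equitz and Cover, 1991). Fix $0=t_0<t_1<\dots<t_k<1$ and put $\hat w_0=0$. At stage $i$, draw $\lceil((1-t_{i-1})/(1-t_i))^{d/2}\rceil$ uniformly oriented vectors of squared length $t_i-t_{i-1}$. Obtain $\hat w_i$ by adding to $\hat w_{i-1}$ the vector best aligned with $w-\hat w_{i-1}$.

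A cap of angular radius $\varphi<\pi/2$ has measure $(\sin\varphi)^{d+o(d)}$, so the selected squared cosine tends to $(t_i-t_{i-1})/(1-t_{i-1})$. The component orthogonal to the residual is uniformly oriented. By induction, $\langle\hat w_i,w\rangle\to t_i$ and $\langle\hat w_i,\hat w_j\rangle\to\min(t_i,t_j)$ in probability. The codebooks can be fixed by averaging.

The scores $\langle\hat w_i,x\rangle$ and $F(x)$ thus converge jointly to $(S_{t_i})$ and $S_1$, and score $i$ costs $dR(1-t_i)+o(d)$ bits. Any stopping time in (2) can be capped slightly below $1$ and rounded up to a fine grid, at an arbitrarily small loss. By Step-6 of Appendix C.1, thresholds are optimal on that grid. ∎

### C.3 Proof of Proposition 4.3

**Few routing bits.** The gradient of $F_W$ is bounded and $O(d^{-1/2})$-Lipschitz. Hence $F_W$ is flat with $\delta=O(\sqrt{H/d})$. For $O=WW'^\top$, a Gaussian integral gives
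$$\langle F_W,F_{W'}\rangle=\frac1{d\sinh1}\sum_{i,j}\sinh O_{ij}.$$
We have $\sum_{i,j}O_{ij}\le d$ and $|\sinh t-t|\le(\sinh1-1)|t|^3$ on $[-1,1]$. The overlap is therefore below $0.93$ whenever $d^{-1}\sum_{i,j}|O_{ij}|^3\le1/2$.

The last statistic is $3d^{-1/2}$-Lipschitz in the Frobenius norm and has Haar mean $O(d^{-1/2})$. On $SO(d)$, a $\Lambda$-Lipschitz function exceeds its mean by $t$ with probability at most $\exp(-c_0dt^2/\Lambda^2)$ (Ledoux, 2001). Greedy selection thus gives $2^{c_1d^2}$ networks with pairwise overlaps below $0.93$. By Lemma A.2, their labels disagree pairwise with probability at least $\pi^{-1}\arccos0.93-o(1)>0.1$.

Suppose that a scheme with $H\le cd$ has error at most $0.01$ and cost at most $B$ on each of these networks. For small $c$, Theorem 4.1(b) applies with $\epsilon=0.01$. The more likely of its two memories has error at most $0.04$ and cost at most $2(eB+CH)$.

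By Markov's inequality, the first $200(eB+CH)$ bits of that sequence determine a classifier with error at most $0.05$. These prefixes must differ for different networks in the family. Hence $200(eB+CH)+1\ge c_1d^2$, which proves the first claim.

**Many routing bits.** Partition $\mathbb R^d$ into cubes of side $\eta\le1$. By a volume bound, at most $(C/\eta)^d$ cubes meet the ball of radius $2\sqrt d$, which has probability $1-o(1)$. Route each input to its cube, and store there the sign of the conditional mean of $F_W$. Send all remaining inputs to one extra leaf.

The Gaussian law restricted to a cube is a product of log-concave laws on intervals of length $\eta$. Each factor, and hence the product, has Poincaré constant at most $\eta^2$ (Payne and Weinberger, 1960). For every $t>0$, the error is therefore at most
$$\mathbb P(|F_W|\le t)+O(\eta^2/t^2)+o(1).$$
By Lemma A.2, this is below $\epsilon$ for suitable constants $t$ and $\eta$. The scheme uses $O_\epsilon(d)$ routing bits and reads one bit. ∎

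## D Related Work

**Early exit and confidence.** Koyuncu (2026) proves achievable tradeoffs for the conditional perceptron and for distilled exit heads. Chow (1970) and Jitkrittum et al. (2023) study optimal rejection and deferral rules when the predictors are given. In Theorem 4.1, the competing scheme may change both the predictors and the router. Once the Gaussian model is reached, the stopping problem is a version of the sequential test of Chernoff (1961).

**Limits of conditional computation.** The closest result is due to Boix-Adserà (2025). It shows that, on Gaussian inputs, a hard-gated MoE layer with at most $e^{cd}$ expert configurations and fewer than $d/2$ active neurons cannot approximate the identity map. That theorem counts neurons and concerns one target and one architecture. Ours count bits and compare arbitrary schemes with static or early-exit ones on every flat target. Koyuncu (2023) and Jelassi et al. (2025) show that conditional computation gives large savings for memorization. The latter work also proves a width lower bound for a graph task by communication complexity.

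**Adaptivity and communication.** Our model is an average-case form of asymmetric communication (Miltersen et al., 1998). Wasilkowski (1986) shows that adaptive information has limited value for linear problems under Gaussian priors. There the measurements are linear, so the conditional laws are exactly Gaussian. Theorem 3.1 supplies a substitute for this property when the conditioning event is arbitrary.

**Gaussian analysis.** Theorem 3.1 is modeled on the lemma of Chang (2002); see Lee (2015) for an entropic treatment. Perturbing the Brownian path that generates a Gaussian vector is an established technique, used for example by Eldan and Lee (2018). The approximate normality of functions with small Hessian is due to Chatterjee (2009). Liu et al. (2020) control network Hessians in parameter space through the largest backpropagated sensitivity, an idea that Proposition 2.2 applies in input space. To our knowledge, the nonlinear list statement in Theorem 3.1 and the reduction in Theorem 4.1 are new.
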